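# A sharp bound for the first rank truncation in breakdown-free block conjugate gradients with a Gaussian start

Claude

*Autonomous unpublished manuscript*

**Abstract** In practice, the breakdown-free block conjugate gradient (BFBCG) method of Ji and Li discards search directions that are small but not zero. We determine the effect of the first such truncation, in exact arithmetic, for $s\ge3$ right-hand sides and a Gaussian initial residual. Fix an iteration and a symmetric positive definite matrix with condition number $\kappa$. Except with probability $Cs\kappa/t$, the step on the reduced search space leaves a residual block of norm at most $t$ times that of the discarded part, whichever directions are discarded. The constant $C$ does not depend on the matrix order, the iteration number or the eigenvalue gaps. Matrices with four distinct eigenvalues show that this probability is sharp up to a constant for all $s\ge3$, $\kappa\ge3$ and $t\ge s\kappa$. Consequently, in a run of at most $m$ iterations with stopping tolerance $tol$, an absolute rank tolerance $\tau$ causes no delay, except with probability $Cms\kappa\tau/tol$. This is optimal apart from the factor $Cm$. A sufficiently large random initial guess gives a corresponding guarantee for arbitrary right-hand sides.

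**Keywords** Rank truncation · Breakdown-free block conjugate gradient method · Block Krylov subspace · Random right-hand sides · Near-breakdown problem

**Mathematics Subject Classification** 65F10 · 60B20 · 68W20

## 1 Introduction

The Block Conjugate Gradient (BCG) algorithm [14] solves
$$AX=B,$$
where $A$ is an $n\times n$ Symmetric Positive Definite (SPD) matrix and $B$ has $s$ columns, by searching in $s$ directions at a time. It breaks down when these directions become linearly dependent. The Breakdown-Free Block Conjugate Gradient (BFBCG) algorithm of Ji and Li [8] continues with an orthonormal basis of the smaller search space, and they prove that the orthogonality properties of BCG are preserved.

Their proofs concern exact dependence, where reducing the basis loses nothing. An implementation must decide the rank with a tolerance $\tau$, and it then discards directions that are not zero. We call this a *truncation*. Ji and Li study it by experiment [8, Sect. 6.3]. After a truncation the proofs of conjugacy no longer apply, so it matters how much of the residual is left at that point.

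For general data, the size of the discarded part says nothing about this. If the last column of the initial residual is multiplied by $\varepsilon$ and left out of the first search space, then the discarded part is $O(\varepsilon)$, while the other $s-1$ residuals do not depend on $\varepsilon$.

In this paper, we show that the situation is different for Gaussian initial residuals, and we find by how much. Let $\xi_i$ be the largest possible ratio of the new residual norm to the norm of the discarded part, when the first truncation occurs at the $i$th iteration. In exact arithmetic, for all $s\ge3$, $\kappa\ge3$ and $t\ge s\kappa$,
$$c\,\frac{s\kappa}{t}\ \le\ \sup_{A,\,i}\ \Pr(\xi_i>t)\ \le\ C\,\frac{s\kappa}{t}.\tag{1.1}$$
The supremum is over all iterations and all SPD matrices of any order with condition number $\kappa$, and $c,C>0$ are absolute constants. For example, suppose that only the $r$ leading singular directions of the search block are kept. Then, with high probability, this single update of rank $r$ brings all $s$ residuals down to $O(s\kappa)$ times the $(r+1)$st singular value. With a small enough $\tau$, the first truncation is therefore also the last iteration.

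The paper is arranged as follows. Section 2 defines truncation and the random model. Section 3 proves the upper bound in (1.1), and Sect. 4 applies it to the number of iterations. The example giving the lower bound is constructed in Sect. 5. Section 6 discusses earlier work, and Sect. 7 concludes.

## 2 Block conjugate gradient and rank truncation

Arithmetic is exact throughout. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|\cdot\|_F$ the Frobenius norm, $V^+$ the pseudoinverse, and $\Pi_{\mathscr V}$ the orthogonal projector onto a subspace $\mathscr V$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

---

**Algorithm 1: BFBCG with rank tolerance $\tau$**

**Input:** SPD matrices $A,M\in\mathbb R^{n\times n}$, blocks $B,X_0\in\mathbb R^{n\times s}$, tolerances $\tau\ge0$ and $tol>0$.

$R_0=B-AX_0$, $\quad P_0=MR_0$

For $i=0,1,\dots$

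1. Choose a subspace $\mathscr P_i\subseteq\operatorname{range}(P_i)$ with $\|(I-\Pi_{\mathscr P_i})P_i\|\le\tau$, and an orthonormal basis $\widetilde P_i$ of it.
2. $Q_i=A\widetilde P_i$, $\quad\widetilde\alpha_i=(\widetilde P_i^TQ_i)^{-1}\widetilde P_i^TR_i$
3. $X_{i+1}=X_i+\widetilde P_i\widetilde\alpha_i$, $\quad R_{i+1}=R_i-Q_i\widetilde\alpha_i$
4. If $\|R_{i+1}\|_F\le tol$, then stop.
5. $P_{i+1}=MR_{i+1}-\widetilde P_i(\widetilde P_i^TQ_i)^{-1}Q_i^TMR_{i+1}$

---

Step 1 covers the truncated singular value decomposition, QR decomposition with column pivoting, and any other rule that meets the tolerance. A truncation occurs when $\mathscr P_i\ne\operatorname{range}(P_i)$. Until the first truncation, Algorithm 1 coincides with the *untruncated run*, which has $\tau=0$. Unless stated otherwise, $X_i,R_i,P_i$ refer to the untruncated run, continued without the stopping test.

We take $M=I$ except in Sect. 4.2. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, and put $\kappa=\lambda_n/\lambda_1$.

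For a subspace $\mathscr V\subseteq\mathbb R^n$ with basis matrix $V$, define
$$\delta_i(\mathscr V)=\|(I-\Pi_{\mathscr V})P_i\|,\qquad R_{i+1}(\mathscr V)=R_i-AV(V^TAV)^{-1}V^TR_i,$$
with $R_{i+1}(\{0\})=R_i$. These are the norm of the discarded part and the new residual when $\mathscr V$ is used as the $i$th search space. The *amplification factor* is
$$\xi_i=\sup\left\{\frac{\|R_{i+1}(\mathscr V)\|_F}{\delta_i(\mathscr V)}:\ \dim\mathscr V<s,\ \delta_i(\mathscr V)>0\right\},$$
with $\xi_i=0$ if $P_i=0$. The supremum includes every possible first truncation at the $i$th iteration.

We say that $R_0$ is a *Gaussian start* if $R_0=\Gamma G$, where $G\in\mathbb R^{n\times s}$ has independent standard normal entries and $\Gamma$ is a fixed nonsingular matrix commuting with $A$. Gaussian right-hand sides with $X_0=0$ correspond to $\Gamma=I$, and Gaussian initial errors to $\Gamma=A$.

Let $\Pi_\lambda$ be the spectral projectors of $A$. For a function $p$ with values in $\mathbb R^s$ or $\mathbb R^{s\times s}$, write
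$$R_0\circ p=\sum_\lambda\Pi_\lambda R_0\,p(\lambda).$$
Then $(R_0\circ O)\circ p=R_0\circ(Op)$. If $O(\lambda)$ is a fixed orthogonal matrix for each eigenvalue $\lambda$, then for a Gaussian start
$$R_0\circ O\ \text{ has the same distribution as }\ R_0.\tag{2.1}$$
Indeed, in an orthonormal eigenbasis of $A$, each row of $G$ is just multiplied by an orthogonal matrix.

Let $\mathscr K_j=\operatorname{range}[R_0,AR_0,\dots,A^{j-1}R_0]$. It consists of the vectors $R_0\circ p$, where $p$ is a vector polynomial of degree less than $j$. We use the following standard facts [8, 14]. The columns of $X_j-X_0$ lie in $\mathscr K_j$, those of $R_j$ span the orthogonal complement of $\mathscr K_j$ in $\mathscr K_{j+1}$, and $\operatorname{rank}P_j=\operatorname{rank}R_j$. If $\dim\mathscr K_{i+1}=s(i+1)$, then
$$P_j=R_j+P_{j-1}(R_{j-1}^TR_{j-1})^{-1}R_j^TR_j,\qquad1\le j\le i.\tag{2.2}$$

Proposition 2.1 gives the exact ranks. It is essentially known; compare [4, Proposition 4.2] and [9, Corollary 8].

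**Proposition 2.1** *Let $n_*=\sum_\lambda\min(s,\operatorname{rank}\Pi_\lambda)$. For a Gaussian start, $\dim\mathscr K_j=\min(js,n_*)$ for all $j$, almost surely.*

*Proof* Since $\Pi_\lambda\mathscr K_j\subseteq\operatorname{range}(\Pi_\lambda R_0)$, the dimension is at most $\min(js,n_*)$. Equality means that some minor, which is a polynomial in $R_0$, is nonzero. It therefore suffices to find one $R_0$ with equality.

List $\min(s,\operatorname{rank}\Pi_\lambda)$ orthonormal eigenvectors for each $\lambda$, one eigenvalue after another. Assign them cyclically to the $s$ columns, and let each column be the sum of its vectors. A column receives $\lfloor n_*/s\rfloor$ or $\lceil n_*/s\rceil$ eigenvectors, all with distinct eigenvalues. The Krylov subspaces of the columns are mutually orthogonal, and their dimensions add up to $\min(js,n_*)$. □

The next proposition splits the error $E_i=A^{-1}R_i$ into a part in the current search space and a part orthogonal to the whole Krylov subspace. For $s=1$ it goes back to Hestenes and Stiefel [7, Sect. 6].

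**Proposition 2.2** *Suppose that $\dim\mathscr K_{i+1}=s(i+1)$. Then*
$$E_i=P_i\eta_i+H_i,$$
*where $\eta_i=R_i^+A^{-1}R_i=R_i^+E_0$ and $H_i=(I-\Pi_{\mathscr K_{i+1}})E_0$.*

*Proof* Iterating (2.2) gives
$$P_i=\sum_{j=0}^iR_j(R_j^TR_j)^{-1}R_i^TR_i.\tag{2.3}$$
For $j\le i$, the columns of $E_j-E_i$ lie in $\mathscr K_i$ and are thus orthogonal to $R_i$. Hence $R_i^+E_i=R_i^+E_0$ and
$$R_j^TE_i=E_j^TR_i=E_i^TR_i=R_i^TA^{-1}R_i.$$
It follows that
$$\Pi_{\mathscr K_{i+1}}E_i=\sum_{j=0}^iR_j(R_j^TR_j)^{-1}R_i^TA^{-1}R_i=P_i\eta_i.$$
Finally, $E_i$ and $E_0$ have the same component orthogonal to $\mathscr K_{i+1}$. □

## 3 Amplification of the first truncation

In this section, we bound $\xi_i$ in two stages. We first compare it with a measure of how fast the Krylov subspace and its basis change when the rows of $R_0$ are rotated. We then show that this rate is rarely large. Lemmas 3.1–3.4 carry out these steps and lead to Theorem 3.1.

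Suppose that $\dim\mathscr K_{i+1}=s(i+1)$. Let $\mathscr L$ be the space of $\mathbb R^s$-valued polynomials of degree at most $i$, so that $p\mapsto R_0\circ p$ is a bijection from $\mathscr L$ to $\mathscr K_{i+1}$. For $z\in\mathbb C$, let $N_i(z)$ be the $s\times n$ matrix that vanishes on $\mathscr K_{i+1}^\perp$ and satisfies
$$N_i(z)(R_0\circ p)=p(z),\qquad p\in\mathscr L.$$
It is a polynomial in $z$. For $z$ outside the spectrum of $A$ and $J\in\mathbb C^{s\times s}$, define
$$D_i(z;J)=\Big(\operatorname{trace}\big(JN_i(z)(A-zI)^{-1}R_0\big),\ \ (I-\Pi_{\mathscr K_{i+1}})(A-zI)^{-1}R_0JN_i(z)\Big).$$
We regard this pair as a vector in $\mathbb C^{1+n^2}$ with the Euclidean norm. It is linear in $J$ and holomorphic in $z$. With the notation $[u,v]=uv^T-vu^T$, put
$$\rho_i=\Big(\sum_{1\le a<b\le s}\|D_i(0;[e_a,e_b])\|^2\Big)^{1/2},\qquad\rho_{-1}=0.$$

**Lemma 3.1** *If $\dim\mathscr K_{i+1}=s(i+1)$, then*
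$$\xi_i\le2\sqrt s\,\kappa+\lambda_n(2\rho_i+\rho_{i-1}).$$

*Proof* Write $N_i=N_i(0)$ and $N_{-1}=0$. Each $R_j$ has the form $R_0\circ\Phi_j$, where $\Phi_j$ has degree at most $j$ and $\Phi_j(0)=I$. Thus $N_iR_j=I$ for $j\le i$, and so $N_i=\sum_{j\le i}R_j^+$. Consequently,
$$\eta_i=N_iE_0-N_{i-1}E_0,\qquad D_i(0;J)=\big(\operatorname{trace}(JN_iE_0),\ H_iJN_i\big).\tag{3.1}$$

Let $\dim\mathscr V<s$. The step on $\mathscr V$ minimizes the $A$-norm of each column of the error. By Proposition 2.2, one competing error is
$$E_i-\Pi_{\mathscr V}P_i\eta_i=(I-\Pi_{\mathscr V})P_i\eta_i+H_i.$$
Using $\|Ax\|\le\sqrt{\lambda_n}\|x\|_A$ and $\|x\|_A\le\sqrt{\lambda_n}\|x\|$, we obtain
$$\|R_{i+1}(\mathscr V)\|_F\le\lambda_n\big(\delta_i(\mathscr V)\|\eta_i\|_F+\|H_i\|_F\big).$$
There is a unit vector $x$ with $\Pi_{\mathscr V}P_ix=0$. The terms of (2.3) have orthogonal ranges and $N_iR_ix=x$, so
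$$\delta_i(\mathscr V)\ge\|P_ix\|\ge\|R_ix\|\ge1/\|N_i\|_F.$$
Therefore
$$\xi_i\le\lambda_n\big(\|\eta_i\|_F+\|H_i\|_F\|N_i\|_F\big).\tag{3.2}$$

The matrix $\eta_i$ is similar to the compression of $A^{-1}$ to $\operatorname{range}(R_i)$, so its eigenvalues lie in $(0,1/\lambda_1]$. By (3.1) and the triangle inequality,
$$\|\eta_i\|_F^2=\operatorname{trace}(\eta_i^2)+\sum_{a<b}\big(\operatorname{trace}([e_a,e_b]\eta_i)\big)^2\le\frac s{\lambda_1^2}+(\rho_i+\rho_{i-1})^2.\tag{3.3}$$

For $p\in\mathscr L$ we have $A^{-1}(R_0\circ p)-E_0p(0)\in\mathscr K_i$. Hence
$$H_iN_i=(I-\Pi_{\mathscr K_{i+1}})A^{-1}\Pi_{\mathscr K_{i+1}}.$$
This matrix has rank at most $s$ and norm at most $1/\lambda_1$. Expanding in the columns of $H_i$ and the rows of $N_i$ gives
$$\|H_i\|_F^2\|N_i\|_F^2=\|H_iN_i\|_F^2+\sum_{a<b}\|H_i[e_a,e_b]N_i\|_F^2\le\frac s{\lambda_1^2}+\rho_i^2.\tag{3.4}$$
Substituting (3.3) and (3.4) into (3.2) proves the lemma. □

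The next lemma is a vector version of a classical estimate for logarithmic derivatives [10]. Its constant does not depend on the dimension of the space.

**Lemma 3.2** *Let $\omega$ be a trigonometric polynomial of degree at most six with values in a real Euclidean space. For $t>0$, the set $\{\theta\in[0,2\pi]:\|\omega'(\theta)\|>t\|\omega(\theta)\|\}$ has measure at most $C/t$.*

*Proof* Let $\iota=\sqrt{-1}$. A nonzero scalar $\omega$ equals $e^{-6\iota\theta}$ times a polynomial in $e^{\iota\theta}$ with at most twelve roots $w_l$. Hence
$$|\omega'/\omega|\le6+\sum_l|e^{\iota\theta}-w_l|^{-1}.$$
For $t\ge12$, the right side exceeds $t$ only if $e^{\iota\theta}$ is within $24/t$ of a root. This happens on a set of measure at most $C/t$. For $t<12$ the claim is trivial.

In the vector case, put $\varphi=\langle g,\omega\rangle$, where $g$ is a standard normal vector. For each $\theta$, with probability at least $1/2$ we have both $|\varphi'(\theta)|\ge\|\omega'(\theta)\|/2$ and $|\varphi(\theta)|\le2\|\omega(\theta)\|$. Thus every $\theta$ in the set satisfies $|\varphi'(\theta)|>(t/4)|\varphi(\theta)|$ with probability at least $1/2$. Fubini's theorem and the scalar case finish the proof. □

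Lemma 3.3 is the main step. It uses a family of rotations that preserves the distribution of $R_0$ and leaves a subspace of codimension at most six in $\mathscr K_{i+1}$ unchanged, however large $n$, $s$ and $i$ are.

**Lemma 3.3** *Suppose that $s\ge3$, that $R_0$ is a Gaussian start, and that $s(i+1)\le n_*$. For orthonormal $u,v\in\mathbb R^s$, nonreal $z$ and $t>0$,*
$$\Pr\big(\|D_i(z;[u,v])\|>t\big)\le\frac C{|\operatorname{Im}z|\,t}.$$

*Proof* Let $u_1,u_2,v$ be orthonormal, and put $y=\operatorname{Im}z$. For real $\lambda$, define
$$a(\lambda)=\operatorname{Im}\Big(\frac{\lambda-\bar z}{\lambda-z}(u_1+\iota u_2)\Big)=u_2+2y\operatorname{Re}\frac{u_1+\iota u_2}{\lambda-z}.$$
This is a unit vector orthogonal to $v$. Hence $\Omega(\lambda)=[a(\lambda),v]$ is skew-symmetric and satisfies $\Omega^3=-\Omega$, and
$$O_\theta=\exp(\theta\Omega)=I+(\sin\theta)\,\Omega+(1-\cos\theta)\,\Omega^2$$
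is orthogonal for all real $\theta$ and $\lambda$.

First, we find a large invariant subspace. Let $f(\lambda)=(\lambda-z)(\lambda-\bar z)$, so that $fa$ is a polynomial. Define
$$\mathscr U=\{p\in\mathscr L:\ f\text{ divides }v^Tp,\ \ f^2\text{ divides }fa^Tp\}.$$
These are $2+4$ linear conditions, so $\mathscr U$ has codimension at most six. For $p\in\mathscr U$, both $v^Tp$ and $a^Tp$ are polynomials divisible by $f$. Thus $\Omega p=a(v^Tp)-v(a^Tp)$ is a polynomial. Its degree is at most $i$, because $\Omega$ is bounded on the real line. Moreover,
$$v^T\Omega p=-a^Tp,\qquad a^T\Omega p=v^Tp,$$
so $\Omega p\in\mathscr U$. Therefore $O_\theta$ maps $\mathscr U$ onto itself. Its determinant on $\mathscr U$ is $\exp(\theta\operatorname{trace}\Omega|_{\mathscr U})$. This real exponential is periodic in $\theta$, so it equals one.

Choose a basis $p_1,\dots,p_\ell$ of $\mathscr L$ that extends a basis of $\mathscr U$, and form the exterior product
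$$\omega(\theta)=(R_0\circ O_\theta p_1)\wedge\dots\wedge(R_0\circ O_\theta p_\ell).$$
The product of the factors from $\mathscr U$ does not depend on $\theta$. At most six factors remain, each of degree at most one in $\theta$. Hence $\omega$ is a trigonometric polynomial of degree at most six.

Replacing $R_0$ by $R_0\circ O_\theta$ shifts the argument of $\omega$ by $\theta$. By (2.1), the probability that $\|\omega'(\theta)\|>t\|\omega(\theta)\|$ is therefore the same for all $\theta$. Averaging over $\theta$ and applying Lemma 3.2, we get
$$\Pr\big(\|\omega'(0)\|>t\|\omega(0)\|\big)\le C/t.\tag{3.5}$$

Next, we compute this ratio. By Proposition 2.1, $\omega(0)\ne0$ almost surely. Let $\Pi=\Pi_{\mathscr K_{i+1}}$, and let $T:\mathscr K_{i+1}\to\mathbb R^n$ be the map $R_0\circ p\mapsto R_0\circ\Omega p$. If $x_1,\dots,x_\ell$ is an orthonormal basis of $\mathscr K_{i+1}$, then $\omega(0)$ is a multiple of $x_1\wedge\dots\wedge x_\ell$, and $\omega'(0)$ is the same multiple of $\sum_lx_1\wedge\dots\wedge Tx_l\wedge\dots\wedge x_\ell$. Thus
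$$\frac{\|\omega'(0)\|^2}{\|\omega(0)\|^2}=(\operatorname{trace}\Pi T)^2+\|(I-\Pi)T\|_F^2.\tag{3.6}$$
Put $J=[u_1+\iota u_2,v]$. Then
$$T(R_0\circ p)=R_0\circ\Big([u_2,v]p+2y\operatorname{Re}\Big(J\,\frac{p(\lambda)-p(z)}{\lambda-z}\Big)\Big)+2y\operatorname{Re}\big((A-zI)^{-1}R_0Jp(z)\big).$$
The first term maps $\mathscr K_{i+1}$ into itself. It has trace zero, since $[u_2,v]$ has trace zero and the difference quotient lowers the degree. So it contributes nothing to (3.6). The second term is the map $2y\operatorname{Re}((A-zI)^{-1}R_0JN_i(z))$. Since $N_i(z)\Pi=N_i(z)$, the right side of (3.6) equals $4y^2\|\operatorname{Re}D_i(z;J)\|^2$. By (3.5),
$$\Pr\big(\|\operatorname{Re}D_i(z;[u_1+\iota u_2,v])\|>t\big)\le\frac C{|y|t}.$$

Replacing $(u_1,u_2)$ by $(u_2,-u_1)$ multiplies $J$ by $-\iota$ and gives the same bound for the imaginary part. Finally, since $s\ge3$, there is a unit vector $u_2$ orthogonal to $u$ and $v$, and
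$$[u,v]=\tfrac12[u+\iota u_2,v]+\tfrac12[u-\iota u_2,v].$$
A union bound over the four real and imaginary parts completes the proof. □

Lemma 3.3 says nothing at $z=0$, and it treats one pair $u,v$ at a time. We remove both restrictions by averaging square roots.

**Lemma 3.4** *Under the assumptions of Lemma 3.3, $\Pr(\rho_i>t)\le Cs/(\lambda_1t)$ for all $t>0$.*

*Proof* Let $\mathcal E$ be the event $\rho_i>t$, and let $\pi_0=\Pr(\mathcal E)$. If $Y\ge0$ satisfies $\Pr(Y>x)\le b/x$ for all $x>0$, then we have Kolmogorov's inequality
$$\mathbb E\big(Y^{1/2}\mathbf 1_{\mathcal E}\big)\le\int_0^\infty\min(\pi_0,b/x^2)\,dx=2\sqrt{b\pi_0}.\tag{3.7}$$

For orthonormal $u,v$, the function $D_i(z;[u,v])$ is holomorphic in $|z|<\lambda_1$. The square root of its norm is therefore subharmonic, and its value at zero is at most its mean over $|z|=\lambda_1/2$. Lemma 3.3 and (3.7) give
$$\mathbb E\big(\|D_i(0;[u,v])\|^{1/2}\mathbf 1_{\mathcal E}\big)\le C\int_0^{2\pi}\sqrt{\frac{\pi_0}{\lambda_1|\sin\phi|}}\,d\phi\le C\sqrt{\frac{\pi_0}{\lambda_1}}.$$

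Now let $g,h\in\mathbb R^s$ be standard normal vectors, independent of each other and of $R_0$. We can write $[g,h]=r[u,v]$ with $u,v$ orthonormal and $0\le r\le\|g\|\|h\|$. Since $\mathbb E\,r^{1/2}\le\sqrt s$,
$$\mathbb E\big(\|D_i(0;[g,h])\|^{1/2}\mathbf 1_{\mathcal E}\big)\le C\sqrt{s\pi_0/\lambda_1}.\tag{3.8}$$

For a linear map $S$ on $\mathbb R^s$ with singular values $\sigma_l$, concavity of $x^{1/4}$ gives
$$\mathbb E\|Sg\|^{1/2}=\mathbb E\Big(\sum_l\sigma_l^2g_l^2\Big)^{1/4}\ge\mu\|S\|_F^{1/2},\qquad\mu=\mathbb E|g_1|^{1/2}.$$
For fixed $R_0$, apply this to $g\mapsto D_i(0;[g,h])$ and then to $h\mapsto(D_i(0;[e_a,h]))_{a=1}^s$. It follows that the left side of (3.8) is at least
$$\mu^2\,\mathbb E(\rho_i^{1/2}\mathbf 1_{\mathcal E})\ge\mu^2\sqrt t\,\pi_0.$$
Solving for $\pi_0$ proves the lemma. □

**Theorem 3.1** *Suppose that $s\ge3$, $M=I$, and $R_0$ is a Gaussian start. For every SPD matrix $A$, every $i\ge0$ and every $t>0$,*
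$$\Pr(\xi_i>t)\le C\,\frac{s\kappa}t,$$
*where $C$ is an absolute constant.*

*Proof* We may assume $t\ge4s\kappa$, since otherwise the bound is trivial. There are three cases.

1. If $s(i+1)\le n_*$, then by Lemma 3.1 the inequality $\xi_i>t$ forces $\rho_i$ or $\rho_{i-1}$ to exceed $t/(6\lambda_n)$. Lemma 3.4 gives the result.

2. If $n_*\le si$, then $R_i=P_i=0$ almost surely, and $\xi_i=0$.

3. Suppose that $si<n_*<s(i+1)$. Replace $A$ by $\operatorname{diag}(A,A')$, where $A'$ is diagonal with $s(i+1)$ distinct entries in $(\lambda_n,2\lambda_n]$. Replace $\Gamma$ by $\operatorname{diag}(\Gamma,\varepsilon I)$, and add independent normal rows to $G$. For $\varepsilon>0$, the enlarged problem belongs to the first case and has condition number at most $2\kappa$. Denote its amplification factor by $\xi_i^\varepsilon$.

   In the original problem, $P_0,\dots,P_{i-1}$ have full rank almost surely. As $\varepsilon\to0$, the enlarged $R_i$ and $P_i$ therefore converge to the original ones, padded with zeros. The ratio defining $\xi_i$ converges for each fixed $\mathscr V\subseteq\mathbb R^n$ with $\delta_i(\mathscr V)>0$. Hence $\xi_i\le\liminf_{k\to\infty}\xi_i^{1/k}$, and Fatou's lemma gives the result. □

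## 4 Convergence analysis

We first use Theorem 3.1 to compare iteration counts with and without truncation. We then treat arbitrary right-hand sides and preconditioners.

### 4.1 Number of iterations

**Theorem 4.1** *Suppose that $s\ge3$, $M=I$, $\tau>0$, and $R_0$ is a Gaussian start. Let $m\ge1$ be an integer. With probability at least*
$$1-C\,\frac{ms\kappa\tau}{tol},$$
*the following statements hold for all choices in Step 1 of Algorithm 1.*

1. *If a truncation occurs in one of the first $m$ iterations, then the algorithm stops in that iteration.*
2. *If the untruncated run meets the stopping test after $k\le m$ iterations, then Algorithm 1 stops after at most $k$ iterations.*

*Proof* By Theorem 3.1 and a union bound, with the stated probability we have $\xi_i\le tol/\tau$ for all $i<m$. Suppose that the first truncation has index $i<m$. Then $\dim\mathscr P_i<s$ and $0<\delta_i(\mathscr P_i)\le\tau$, so
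$$\|R_{i+1}(\mathscr P_i)\|_F\le\xi_i\tau\le tol.$$
This proves the first statement. The second follows because the two runs coincide until the first truncation. □

Each column of the untruncated run is at least as accurate in the $A$-norm as the single-vector conjugate gradient iterate. Hence
$$\|R_k\|_F\le2\sqrt\kappa\,e^{-2k/\sqrt\kappa}\|R_0\|_F,$$
and the relevant values of $m$ are at most of order $\sqrt\kappa\log(2\kappa\|R_0\|_F/tol)$.

The experiment in [8, Sect. 6.3] monitors the smallest singular value of $R_i$. Since $\|P_ix\|_A\le\|R_ix\|_A$, discarding the directions $P_ix$ that belong to singular values of $R_i$ below $\tau$ is a valid Step 1 with tolerance $\sqrt\kappa\,\tau$. Theorem 4.1 applies with this value.

### 4.2 Arbitrary right-hand sides and preconditioning

The randomness can be placed in the initial guess, which the user controls.

**Corollary 4.1** *Suppose that $s\ge3$. Let $B$ be arbitrary, let $X^*=A^{-1}B$, let $M=LL^T$ with $L$ nonsingular, and let $\kappa$ be the condition number of $L^TAL$. Take $X_0=\nu LG$, where $\nu>0$ and $G$ has independent standard normal entries. Then both statements of Theorem 4.1 hold with probability at least*
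$$1-C\,\frac{ms\kappa\|M^{-1}\|\tau}{tol}-\frac{\|L^{-1}X^*\|_F}{\nu}.$$

*Proof* Put $\widehat A=L^TAL$, $\widehat R_i=L^TR_i$ and $\widehat P_i=L^{-1}P_i$. In these variables the algorithm is unpreconditioned and has search spaces $L^{-1}\mathscr P_i$. A discarded part of norm at most $\tau$ becomes one of norm at most $\|L^{-1}\|\tau$. A residual in the original variables is at most $\|L^{-1}\|$ times as large as in the new ones. As $\|L^{-1}\|^2=\|M^{-1}\|$, it suffices that the first $m$ amplification factors of the transformed problem be at most $tol/(\|M^{-1}\|\tau)$.

We have $\widehat R_0=-\nu\widehat A(G-S)$ with $S=L^{-1}X^*/\nu$. If $S=0$, this is a Gaussian start for $\widehat A$, and Theorem 3.1 applies. In general, the distributions of $G$ and $G-S$ differ by at most $\|S\|_F$ in total variation, which accounts for the last term. □

The comparison here is with the untruncated run from the same $X_0$. A large $\nu$ increases the initial error, and it enters the standard iteration bound through a logarithm.

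## 5 An example attaining the bound

In this section, we show that the dependence on $s$, $\kappa$ and $t$ in Theorem 3.1 is sharp in all three parameters at once. The untruncated run solves the example exactly in two iterations, so the remaining residual is caused entirely by the truncation.

We use two standard facts about a $p\times q$ matrix $Y$ with independent standard normal entries, where $p\le q$. If $x\neq0$ is independent of $Y$, then
$$\frac{\|x\|^2}{x^T(YY^T)^{-1}x}\ \text{ is distributed as }\chi^2_{q-p+1}\text{, independently of }x\tag{5.1}$$
[11, Theorem 3.2.12]. For $r>0$, all singular values of $Y$ are within $\sqrt p+r$ of $\sqrt q$, except with probability $2e^{-r^2/2}$ [5, Theorem II.13].

Let $s\ge3$, $\kappa\ge3$, $r_1=\lceil(s-1)/2\rceil$ and $r_2=\lfloor(s-1)/2\rfloor$. For $0\le\varepsilon<1$, consider
$$A=\begin{bmatrix}\Lambda&&\\&\kappa-\varepsilon&\\&&\kappa I_s\end{bmatrix},\qquad\Lambda=\begin{bmatrix}I_{r_1}&\\&2I_{r_2}\end{bmatrix},\qquad B=\begin{bmatrix}B_1\\b^T\\B_2\end{bmatrix}.\tag{5.2}$$
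Here $B\in\mathbb R^{2s\times s}$ has independent standard normal entries and is partitioned like $A$. We take $X_0=0$ and $M=I$. Let $v$ be a unit vector spanning the kernel of $B_1$, chosen as a function of $B_1$, and put
$$g=b^Tv,\qquad w=(1+\|B_2^{-T}b\|^2)^{-1/2},\qquad S=B_1^+(\Lambda^{-1}-\kappa^{-1}I)B_1.$$

Lemma 5.1 computes the truncated step for small $\varepsilon$, and Lemma 5.2 estimates the resulting quantities.

**Lemma 5.1** *Let $\sigma$ be the smallest singular value of $P_1$, and let $\mathscr V$ be the span of its $s-1$ leading left singular vectors. As $\varepsilon\to0$ along a fixed positive sequence, almost surely*
$$\lim\frac\sigma\varepsilon=\frac{w|g|}\kappa,\qquad\lim\frac{\|R_2(\mathscr V)\|_F}\varepsilon\ge w\big(\|b^TS\|-|g|\,\|B^+\|\,\|B_1\|\big).$$
*The other $s-1$ singular values of $P_1$ have positive limits.*

*Proof* Write $R_1=B-AB\alpha$ with $\alpha=(B^TAB)^{-1}B^TB$. By Proposition 2.1, almost surely $P_1$ has rank $s$ along the sequence and rank $s-1$ at $\varepsilon=0$. Since $P_1$ is smooth in $\varepsilon$, this gives the last assertion.

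At $\varepsilon=0$ we have $ABv=\kappa Bv$. Hence $\alpha v=v/\kappa$ and $P_1v=0$. The unit vector $q_0=w\,[\,0;\ 1;\ -B_2^{-T}b\,]$ is then an eigenvector orthogonal to $\operatorname{range}(B)$, so $\mathscr K_2=q_0^\perp$.

Near $\varepsilon=0$, the subspace $\mathscr V$ is smooth in $\varepsilon$, because its singular values are separated from $\sigma$. So is the unit normal $q$ to $\operatorname{range}(B)+\mathscr V$, with $q=q_0$ at $\varepsilon=0$. The first $s-1$ entries of $q$ thus have the form $\varepsilon(\kappa I-\Lambda)^{-1}x+O(\varepsilon^2)$ for some vector $x$. Its next entry tends to $w$.

Let $u$ and $v_\varepsilon$ be the left and right singular vectors for $\sigma$, with $v_\varepsilon\to v$. Since $P_1^TAB=0$, the vector $u$ is orthogonal to both $\mathscr V$ and $\operatorname{range}(AB)$. At $\varepsilon=0$ these two subspaces are orthogonal, lie in $\mathscr K_2$, and have total dimension $2s-1$. Hence $|q^Tu|\to1$.

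Because $q^TB=0$,
$$\sigma(q^Tu)v_\varepsilon^T=q^TP_1=q^TR_1=q^T(\kappa I-A)B\alpha=\varepsilon(x^TB_1+wb^T)\alpha+O(\varepsilon^2).$$
Divide by $\varepsilon$ and pass to the limit. With $\alpha$ now evaluated at $\varepsilon=0$, this gives
$$(x^TB_1+wb^T)\alpha=\gamma v^T,\qquad|\gamma|=\lim\sigma/\varepsilon.\tag{5.3}$$
Right multiplication by $v$ shows that $\gamma=wg/\kappa$, which proves the first limit. Also,
$$\alpha^{-1}=\kappa I-(B^TB)^{-1}B_1^T(\kappa I-\Lambda)B_1.$$
Right multiplying (5.3) by $\alpha^{-1}B_1^+$ and using $v^TB_1^+=0$, we find
$$x^T=-wb^TB_1^+-\frac{wg}\kappa\,v^T(B^TB)^{-1}B_1^T(\kappa I-\Lambda).\tag{5.4}$$

The columns of $R_2(\mathscr V)$ are orthogonal to $\operatorname{range}(B)+\mathscr V$, so they are multiples of $q$. The columns of $A^{-1}(B-R_2(\mathscr V))$ lie in that subspace. Therefore
$$R_2(\mathscr V)=\frac{q\,q^TA^{-1}B}{q^TA^{-1}q}.$$
The denominator tends to $1/\kappa$, and
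$$q^TA^{-1}B=q^T(A^{-1}-\kappa^{-1}I)B=\frac\varepsilon\kappa\Big(x^T\Lambda^{-1}B_1+\frac w\kappa b^T\Big)+O(\varepsilon^2).$$
Thus $\|R_2(\mathscr V)\|_F/\varepsilon$ tends to the norm of the row vector in parentheses. Right multiplication by the orthogonal projector $B_1^+B_1$ does not increase this norm. By (5.4), the product is
$$-wb^TS-wg\,v^T(B^TB)^{-1}B_1^T(\Lambda^{-1}-\kappa^{-1}I)B_1.$$
Since $\|(B^TB)^{-1}B_1^T\|\le\|B^+\|$ and $\|\Lambda^{-1}-\kappa^{-1}I\|\le1$, the second estimate follows. □

**Lemma 5.2** *There are absolute constants $0<c_1\le1\le C_1$ such that, conditionally on any value of $g$ with $|g|\le1$, the inequalities*
$$\|B^+\|\|B_1\|\le C_1,\qquad c_1\le w\sqrt s\le C_1,\qquad\|b^TS\|\ge c_1s$$
*hold together with probability at least $0.7$.*

*Proof* The variable $g$ is standard normal and independent of $(B_1,B_2,b-gv)$. We show that each of the three conditions has conditional probability at least $0.9$ for suitable constants.

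The product $\|B^+\|\|B_1\|$ is at most the condition number of the $(2s-1)\times s$ normal matrix $[B_1;B_2]$. The singular value estimate above bounds this for all large $s$. For the finitely many other $s$, it suffices that it is finite almost surely.

By (5.1), $w^{-2}$ is distributed as $1+(g^2+\chi^2_{s-1})/\chi_1^2$, with independent chi-square variables. This gives the second condition, uniformly in $s\ge3$ and $|g|\le1$.

The vector $b^TS$ is independent of $g$, because $v^TB_1^+=0$. Rotate the coordinates of $\mathbb R^s$, depending only on the last $r_2$ rows of $B_1$, so that
$$B_1=\begin{bmatrix}Y&Y'\\0&Y''\end{bmatrix},\qquad b^T=[\,b_1^T,\ b_2^T\,].$$
Here $Y$ is $r_1\times(r_1+1)$, the matrix $Y''$ is square and nonsingular, and $Y,Y',b_1,b_2$ have independent standard normal entries. Write $b^TB_1^+=[x_1^T,x_2^T]$. Solving this least squares problem gives
$$x_1=(YY^T)^{-1}Yb_1,\qquad x_2^TY''=b_2^T-x_1^TY'.$$
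The last $r_2$ entries of $b^TS$ are therefore
$$\tfrac12x_1^TY'+\big(\tfrac12-\kappa^{-1}\big)b_2^T.$$
Given $x_1$, they are independent centered normal variables with variance at least $\|x_1\|^2/4$. Given $Y$, the vector $x_1$ is centered normal with covariance $(YY^T)^{-1}$. By (5.1), $\|x_1\|^2$ is thus distributed as $\chi_{r_1}^2/\chi_2^2$.

Consequently $\|b^TS\|^2$ stochastically dominates $\chi^2_{r_1}\chi^2_{r_2}/(4\chi^2_2)$, with independent factors. Since $r_1r_2\ge s^2/9$, the third condition follows. □

**Theorem 5.1** *Let $s\ge3$, $\kappa\ge3$ and $t\ge s\kappa$. There are $\varepsilon\in(0,1)$ and $\tau>0$ such that, for the system (5.2) with $tol=t\tau$, the following statements hold together with probability at least $cs\kappa/t$.*

1. *The untruncated run has $R_2=0$.*
2. *Algorithm 1, discarding the singular directions of $P_i$ with singular values at most $\tau$, first truncates at $i=1$ and does not stop within two iterations.*

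*In particular, $\Pr(\xi_1>t)\ge cs\kappa/t$ for an SPD matrix of order $2s$ with condition number $\kappa$ and four distinct eigenvalues.*

*Proof* The first statement holds almost surely for each $\varepsilon\in(0,1)$, by Proposition 2.1. Put
$$\vartheta=\frac{c_1^2}{8C_1}\cdot\frac{s\kappa}t,\qquad\tau=\frac{2C_1\vartheta}{\kappa\sqrt s}\,\varepsilon,$$
so that $tol=c_1^2\sqrt s\,\varepsilon/4$. Consider the event that $|g|\le\vartheta$ and the inequalities of Lemma 5.2 hold. It does not depend on $\varepsilon$, and it has probability at least $c\vartheta$. On this event, Lemma 5.1 gives
$$\lim\frac\sigma\varepsilon\le\frac{C_1\vartheta}{\kappa\sqrt s},\qquad\lim\frac{\|R_2(\mathscr V)\|_F}\varepsilon\ge\frac{c_1}{\sqrt s}(c_1s-C_1\vartheta)\ge\frac{c_1^2\sqrt s}2.$$
Hence $0<\sigma<\tau$ and $\|R_2(\mathscr V)\|_F>tol$ for all sufficiently small $\varepsilon$ in the sequence.

The singular values of $P_0$, the other singular values of $P_1$, and $\|R_1\|_F$ have positive limits, so they eventually exceed $tol>\tau$. Thus the second statement holds eventually, almost everywhere on the event. By Fatou's lemma, it has probability at least $c\vartheta/2$ for some fixed $\varepsilon$. Whenever it holds, $\xi_1\ge\|R_2(\mathscr P_1)\|_F/\tau>t$. □

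Theorems 3.1 and 5.1 together prove (1.1). Theorem 5.1 also shows that, for $m=2$, the failure probability in Theorem 4.1 is sharp up to a constant when $\kappa\ge3$ and $tol/\tau\ge s\kappa$.

## 6 Relation to other work

### 6.1 Rank deficiency and near-breakdown

O'Leary [14] already suggested reducing the block size when the rank drops, and Broyden [2] characterized the absence of breakdown. Chen [3] regards breakdown as unlikely in practice. Nikishin and Yeremin [13] reduce the block size with an $A$-orthogonal projector, while Dubrulle [6] keeps it fixed and avoids rank decisions. For block GMRES, Robbé and Sadkane [16] keep nearly dependent directions for later use. These remedies modify the algorithm, whereas our results concern the recurrences of [8] as they stand.

Tichý, Meurant and Šimonová [17] observe that BFBCG typically performs worse than Dubrulle's variants in finite precision. They list the choice of a rank threshold and the effect of removing vectors among the unsettled questions. Theorems 4.1 and 5.1 address these questions in exact arithmetic, for a Gaussian start. They do not describe rounding errors. Nor do they cover the experiment in [8, Sect. 5.2], whose preconditioned initial residual has dependent columns and is not a Gaussian start.

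### 6.2 Random block Krylov matrices

The closest probabilistic results that we know concern the whole block Krylov matrix. Following Peng and Vempala [15] and Nie [12], Chen, Epperly, Meyer, Musco and Rao [4, Theorem 4.1] bound its smallest singular value from below in the square Gaussian case. Their bound contains an eigenvalue gap raised to a power proportional to the Krylov depth. Kressner and Shao [9, Theorem 1] obtain the optimal gap exponent for the angle to an invariant subspace, with a prefactor exponential in the dimension of that subspace.

Those quantities do deteriorate as the gaps close, and so does the smallest singular value of $P_1$ in (5.2). Theorem 3.1 shows that the residual after a truncated step shrinks in proportion to the discarded part. The ratio is thus free of the gaps, the depth and the dimension.

Two ingredients of the proof are borrowed from other areas. Averaging a fractional power over a perturbation of bounded rank follows the fractional moment method of Aizenman and Molchanov [1]. The rotations in Lemma 3.3 are built from the classical Blaschke factor $(\lambda-\bar z)/(\lambda-z)$.

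## 7 Conclusions

For a Gaussian start with $s\ge3$ columns, in exact arithmetic, the amplification factor of a first truncation at any fixed iteration exceeds $t$ with probability at most $Cs\kappa/t$. An example of order $2s$ attains this bound up to a constant for $\kappa\ge3$ and $t\ge s\kappa$. As a result, a rank tolerance well below $tol/(ms\kappa)$ is unlikely to delay a run of at most $m$ iterations, while a tolerance of order $tol/(s\kappa)$ can cause a delay with constant probability.

We do not know whether the factor $m$ can be removed. The case $s=2$ also remains open, because the rotations in Lemma 3.3 need three orthonormal vectors. A problem with two right-hand sides can be brought under Corollary 4.1 by appending a third column.

## References

1. Aizenman, M., Molchanov, S.: Localization at large disorder and at extreme energies: an elementary derivation. Commun. Math. Phys. **157**, 245–278 (1993)
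2. Broyden, C.G.: A breakdown of the block CG method. Optim. Methods Softw. **7**(1), 41–55 (1996)
3. Chen, J.: A deflated version of the block conjugate gradient algorithm with an application to Gaussian process maximum likelihood estimation. Preprint ANL/MCS-P1927-0811, Argonne National Laboratory (2011)
4. Chen, T., Epperly, E.N., Meyer, R.A., Musco, C., Rao, A.: Does block size matter in randomized block Krylov low-rank approximation? arXiv:2508.06486 (2025)
5. Davidson, K.R., Szarek, S.J.: Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, vol. I, pp. 317–366. North-Holland, Amsterdam (2001)
6. Dubrulle, A.A.: Retooling the method of block conjugate gradients. Electron. Trans. Numer. Anal. **12**, 216–233 (2001)
7. Hestenes, M.R., Stiefel, E.: Methods of conjugate gradients for solving linear systems. J. Res. Natl. Bur. Stand. **49**, 409–436 (1952)
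8. Ji, H., Li, Y.: A breakdown-free block conjugate gradient method. BIT Numer. Math. (2016). doi:10.1007/s10543-016-0631-z
9. Kressner, D., Shao, N.: Sharp bounds for cluster robustness of randomized small-block Lanczos methods. arXiv:2612.20030 (2026)
10. Macintyre, A.J., Fuchs, W.H.J.: Inequalities for the logarithmic derivatives of a polynomial. J. Lond. Math. Soc. **15**, 162–168 (1940)
11. Muirhead, R.J.: Aspects of Multivariate Statistical Theory. Wiley, New York (1982)
12. Nie, Z.: Matrix anti-concentration inequalities with applications. In: Proceedings of the 54th ACM Symposium on Theory of Computing (2022)
13. Nikishin, A.A., Yeremin, A.Y.: Variable block CG algorithms for solving large sparse symmetric positive definite linear systems on parallel computers, I: General iterative scheme. SIAM J. Matrix Anal. Appl. **16**(4), 1135–1153 (1995)
14. O'Leary, D.P.: The block conjugate gradient algorithm and related methods. Linear Algebra Appl. **29**, 293–322 (1980)
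15. Peng, R., Vempala, S.: Solving sparse linear systems faster than matrix multiplication. In: Proceedings of the ACM–SIAM Symposium on Discrete Algorithms (2021)
16. Robbé, M., Sadkane, M.: Exact and inexact breakdowns in the block GMRES method. Linear Algebra Appl. **419**(1), 265–285 (2006)
17. Tichý, P., Meurant, G., Šimonová, D.: Block CG algorithms revisited. arXiv:2502.16998 (2025)
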